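\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{approach}{Approach}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xin}{x_{\mathit{init}}}
\newcommand{\sinit}{\sigma_{\mathit{init}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\done}{\hfill$\lozenge$}

\title{A Power Law Between Joint and Separate Opacity\\ in Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separate $K$-step opacity requires that each of the last $K+1$ observation epochs be nonsecret in some run consistent with the observation. Joint opacity requires one run that serves for all of them.
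We ask how many runs are needed in the worst case.
Up to a factor quadratic in the number of states, this number is the reciprocal of the smallest error with which a randomized intruder, having no prior, can name a secret epoch after the most revealing observation.
For every finite automaton that is separately infinite step opaque, we prove that the number is $\Theta(K^\theta)$ for a rational $\theta\in[0,1]$.
Every such rational occurs, and $\theta$ is computable in polynomial space.
For an automaton with state set $X$, either $\theta\geq 1/(|X|+1)$, or $2^{O(|X|^3)}$ runs suffice for all $K$.
Deciding whether some number of runs suffices for all $K$ is PSPACE-complete, whereas deciding whether a number given in the input suffices is EXPSPACE-complete.
Whether the intruder's error ever drops below $1/2$ is undecidable, even when three runs always suffice.
\end{abstract}

\section{Introduction}

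A system is opaque when an intruder who sees part of its behavior cannot establish that something secret has happened.
When the secret concerns the past, the standard requirements are $K$-step and infinite step opacity \cite{SH07,SH12}, which come in weak and strong forms \cite{FM}.
Wintenberg, Blischke, Lafortune and Ozay \cite{WBLO} organized these notions by attaching one secret to each \emph{observation epoch}, the period between two consecutive observations.
The secrets are \emph{separately} opaque if each can be denied by some run consistent with the observation, and \emph{jointly} opaque if a single run denies them all.
They interpret separate opacity as hiding \emph{when} a secret occurred, and joint opacity as hiding \emph{if} one did.

Verification of these properties is by now well developed.
Besides the two-way observer \cite{YL} and the methods of \cite{WBLO}, there are faster algorithms for the weak and strong forms \cite{BM,LHL,HZL} and conditional lower bounds \cite{BMO}; see \cite{Yin} for a recent overview.
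These works decide whether a property holds.
Measures of how well it holds have been proposed for systems equipped with transition probabilities \cite{BMS,SH14}.

The formulation of \cite{WBLO} suggests a measure that needs no probabilities.
Joint opacity uses one run as an alibi, and separate opacity may use $K+1$.
\emph{How many alibis does a given system need?}
The answer determines how well the time of a secret is hidden.
Consider a system that may be nonsecret in any one epoch, but in only one.
It is separately opaque, yet an intruder who accuses one of $K+1$ epochs at random is wrong with probability at most $1/(K+1)$, whatever the system did.
We will see that the best such error is always, up to a factor independent of $K$, the reciprocal of the number of alibis.
To our knowledge, neither quantity has been studied before.

Our first contribution is to determine all possible growth rates of this number.
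For a finite automaton that is separately infinite step opaque, it is $\Theta(K^\theta)$ with $\theta$ rational, and every rational in $[0,1]$ occurs.
In particular, rates such as $\log K$ and $K/\log K$ are impossible.
The proof rests on a property of products of Boolean matrices of constant triangular rank: apart from a few steps, every path can be rerouted to and from one of a few fixed paths.
This allows many alibis to be spliced into one.

Our second contribution is to settle the associated decision problems.
The exponent is computable in polynomial space, and deciding whether the intruder's error stays bounded away from zero is PSPACE-complete.
This guarantee therefore lies in the same complexity class as ordinary opacity.
Exact thresholds are much harder.
Comparing the number of alibis needed for all $K$ with a given integer is EXPSPACE-complete, and comparing the limiting error with $1/2$ is undecidable.

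The closest results are in the theory of weighted automata.
Simon \cite{SimonND} gave automata whose nondeterministic complexity grows like a root of the word length.
Colcombet, Daviaud and Zuleger \cite{CDZ} proved that max-plus automata have computable rational growth exponents.
These results concern the weight of one optimal run, while our quantity is the optimum of a covering problem over all runs.
Gimbert, Mascle and Totzke \cite{GMT} compute in polynomial space the supremum, over words, of a maximum flow in a layered graph.
Kupferman and Shenwald \cite{KS} study games in which several agents share a fixed finite set of objectives.
Our induction follows the pattern of proofs of Simon's factorization forest theorem \cite{SimonFF}, and nested pumping is the usual witness of unboundedness in this area \cite{CDZ,GMT}.
Mere decidability of boundedness could also be approached through Dilworth's theorem and regular cost functions \cite{Col}, but that theory does not distinguish between unbounded growth rates.

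Section~\ref{sec:between} defines the two measures and relates them.
Section~\ref{sec:exponent} proves the power law, and Section~\ref{sec:examples} shows which exponents occur.
Section~\ref{sec:verify} gives the polynomial space method, Section~\ref{sec:thresholds} treats exact thresholds, and Section~\ref{sec:conclusion} concludes.

\subsection{Preliminaries \& notation}

We write $[m]=\{1,\dots,m\}$ and number the letters of a word from $1$.
Relations are composed from left to right.
A \emph{system} is a nondeterministic finite automaton $\A=(X,\Sigma,\delta,X_0)$ with $X_0\neq\emptyset$, together with secret states $X_S\subseteq X$ and observable events $\Sigma_o\subseteq\Sigma$.
Throughout, $n=|X|+1$.
A \emph{run} is a finite sequence of consecutive transitions starting in $X_0$.
Its \emph{observation} is an artificial symbol $\sinit$ followed by its observable events.

A run with observation $w$ has $|w|$ epochs.
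Epoch $i$ consists of the states visited after the symbol $w_i$ and before the next observed symbol, if there is one.
As in \cite{WBLO}, an epoch is secret of \emph{type 1} if some state in it is secret, and of \emph{type 2} if all are.
We fix one type; all results hold for either.
A run \emph{denies} $i$ if its epoch $i$ is not secret.
For $K\in\mathbb N\cup\{\infty\}$, the \emph{window} of $w$ is
\[
W_K(w)=\{i\in[|w|] \mid i\geq |w|-K\}.
\]
In these terms, the definitions of \cite{WBLO} read as follows.
The system is \emph{jointly $K$-step opaque} if every observation $w$ has a run that denies all of $W_K(w)$.
It is \emph{separately $K$-step opaque} if for every observation $w$, each $i\in W_K(w)$ is denied by some run with observation $w$.
The case $K=\infty$ is called \emph{infinite step} opacity.

In examples and reductions, all events are observable, we omit $\sinit$, and we declare transitions rather than states to be secret.
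Such an automaton becomes a system with twice as many states when each state records whether the last transition was secret.
The first epoch is then nonsecret, and the two types coincide.

\section{Between joint \& separate opacity}
\label{sec:between}

This section introduces the number of alibis and the error of a randomized intruder.
We then express both in terms of paths in a layered graph.

\subsection{Alibis \& randomized intruders}

\begin{definition}
The \emph{alibi number} $c_K(w)$ of an observation $w$ is the least number of runs with observation $w$ such that each $i\in W_K(w)$ is denied by one of them. It is $\infty$ if there is no such set of runs.
We set $c_K=\sup_w c_K(w)$.
\end{definition}

Suppose that an intruder sees $w$ and accuses an epoch drawn from a distribution $\nu$ on $W_K(w)$.
The accusation is wrong if the actual run denies that epoch.

\begin{definition}
The \emph{error} of the intruder on $w$ is
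\begin{equation}
\label{eq:minimax}
\eta_K(w)=\min_\nu\max_{r}\Pr_{i\sim\nu}[r\text{ denies }i]
=\max_\mu\min_{i\in W_K(w)}\Pr_{r\sim\mu}[r\text{ denies }i],
\end{equation}
where $r$ ranges over runs with observation $w$ and $\mu$ over distributions on these runs.
We set $\eta_K=\inf_w\eta_K(w)$.
\end{definition}

A run matters only through the set of epochs it denies, so the equality in \eqref{eq:minimax} is the minimax theorem for a finite game.
Note that $c_\infty=\sup_K c_K$ and $\eta_\infty=\inf_K\eta_K$.

\begin{observation}
Joint $K$-step opacity is equivalent to $c_K=1$ and to $\eta_K=1$.
For finite $K$, separate $K$-step opacity is equivalent to $c_K\leq K+1$ and to $\eta_K>0$. \done
\end{observation}

For example, the \emph{one-shot automaton} over a set of events has an initial state $f$ and a second state $g$.
On every event it has secret self-loops at $f$ and $g$ and a nonsecret transition from $f$ to $g$.
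It satisfies $c_K=K+1$ and $\eta_K=1/(K+1)$.

\subsection{Transforming runs into paths}

Let $Q=X\cup\{\xin\}$ for a new state $\xin$, so that $|Q|=n$.
For $a\in\Sigma_o$, let $M_a\subseteq Q^2$ contain $(p,q)$ if there is an epoch that is entered from $p$ by the event $a$ and ends in $q$.
Let $N_a\subseteq M_a$ contain the pairs for which this epoch can be chosen nonsecret.
Define $M_{\sinit}$ and $N_{\sinit}$ in the same way, with $p=\xin$ and epochs starting in $X_0$.
These relations are computable in polynomial time by graph search.

For a word $u$, put $M_u=M_{u_1}\cdots M_{u_{|u|}}$.
When $u$ is understood, we write $u[s,t]=u_{s+1}\cdots u_t$ and $M[s,t]=M_{u[s,t]}$.
A \emph{path} on $u$ is a map $\pi:\{0,\dots,|u|\}\to Q$ with $(\pi(i-1),\pi(i))\in M_{u_i}$ for all $i$.
It is \emph{initial} if $\pi(0)=\xin$, and it \emph{denies} $i$ if $(\pi(i-1),\pi(i))\in N_{u_i}$.

Every run yields an initial path denying at least the same epochs, and conversely.
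So the observations are the nonempty words that carry an initial path, and initial paths may replace runs in both definitions above.

\begin{proposition}
\label{prop:round}
Let $\mu$ be a distribution on the initial paths on an observation $w$, and let $m\geq1$.
There is a list of $m$ initial paths on $w$ in which each $i$ is denied more than $m\Pr_{\pi\sim\mu}[\pi\text{ denies }i]-n^2$ times.
Consequently, for all $K\in\mathbb N\cup\{\infty\}$ and with $1/0=\infty$,
\begin{equation}
\label{eq:round}
1/\eta_K\;\leq\; c_K\;\leq\;\lceil n^2/\eta_K\rceil .
\end{equation}
\end{proposition}

\begin{proof}
Consider the layered graph with an edge from $(p,i-1)$ to $(q,i)$ for each $(p,q)\in M_{w_i}$.
Give each edge $m$ times the probability that it is used.
This is a flow of value $m$ from $(\xin,0)$ to the last layer.
By the integrality theorem for flows with lower and upper bounds \cite{Sch}, there is an integer flow of value $m$ in which each of these numbers is rounded up or down.
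It decomposes into $m$ initial paths.
Each layer has at most $n^2$ edges, and each edge loses less than one unit. This proves the first claim.

Taking $\mu$ optimal and $m=\lceil n^2/\eta_K(w)\rceil$ gives the upper bound in \eqref{eq:round}.
The uniform distribution on $c_K(w)$ alibis gives the lower bound.
\end{proof}

\section{The exponent of a system}
\label{sec:exponent}

In this section we assume that $\A$ is separately infinite step opaque.
We define a rational number $\theta$ from the ways in which observations can be pumped.
We then construct a strategy for the intruder and a random alibi, which bound $\eta_K$ from both sides.

\subsection{Loops \& nests}

\begin{definition}
A \emph{loop} of a word $u$ is a tuple $\lambda=(s,s',t',t)$ with $0\leq s\leq s'<t'\leq t\leq|u|$ such that
\[
M[s,s']=M[s,t'] \quad\text{and}\quad M[s',t]=M[t',t].
\]
Its \emph{body} is the interval $[s',t']$ and its \emph{frame} is $[s,t]$.
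\end{definition}

With $A=M[s,s']$, $Z=M[s',t']$ and $B=M[t',t]$, the conditions say that $AZ=A$ and $ZB=B$.
For $q\in Q$ write $Aq=\{p\mid(p,q)\in A\}$ and $qB=\{p\mid(q,p)\in B\}$, and define the potential
\[
\phi_\lambda(q)=|Aq|-|qB|\in\{-n,\dots,n\}.
\]

\begin{observation}
\label{obs:potential}
If $(q,q')\in Z$, then $Aq\subseteq Aq'$ and $qB\supseteq q'B$.
Hence $\phi_\lambda(q)\leq\phi_\lambda(q')$, with equality only if both inclusions are equalities. \done
\end{observation}

We say that a path $\pi$ on $u$ \emph{climbs} $\lambda$ if $\phi_\lambda(\pi(s'))<\phi_\lambda(\pi(t'))$.

\begin{definition}
A \emph{nest} of depth $d\geq0$ at position $i$ of $u$ is a sequence of loops $\lambda_1,\dots,\lambda_d$ such that the body of $\lambda_1$ contains $[i-1,i]$, and the body of each $\lambda_{\ell+1}$ contains the frame of $\lambda_\ell$.
For a path $\pi$ on $u$, let $D(\pi)=\{\ell\in[d]\mid\pi\text{ climbs }\lambda_\ell\}$.

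If $u$ is an observation, let $\F$ be the family of sets $D(\pi)$ over all initial paths $\pi$ that deny $i$.
The \emph{value} of the nest is
\begin{equation}
\label{eq:value}
\max\Big\{\min_{D\in\F}\sum_{\ell\in D}y_\ell \;\Big|\; y_1,\dots,y_d\geq0,\ \sum_{\ell}y_\ell\leq1\Big\}.
\end{equation}
The \emph{exponent} $\theta$ of $\A$ is the largest value of a nest of depth at most $n$ in an observation.
\end{definition}

The family $\F$ is nonempty by separate opacity.
The value is the optimum of a linear program with integer coefficients, so it is a rational number in $[0,1]$.
It is $0$ if $\emptyset\in\F$. Otherwise it is at least $1/d$, as the choice $y_\ell=1/d$ shows.
Only finitely many families occur at depth at most $n$. Thus $\theta$ is well defined, rational, and lies in $\{0\}\cup[1/n,1]$.

\subsection{A strategy for the intruder}

When the body of a loop is repeated, a path can climb only a few of the copies.
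The intruder exploits this at all levels of a nest at once.

\begin{proposition}
\label{prop:pump}
If some observation has a nest of value $v$, then $\eta_K=O((K+1)^{-v})$.
\end{proposition}

\begin{proof}
Let $\lambda_1,\dots,\lambda_d$ be such a nest at position $i$ of $w$. We may assume $d\geq1$, as otherwise $v=0$.
Let $z_\ell$ be the factor of $w$ on the body of $\lambda_\ell$, let $\alpha_\ell z_\ell\beta_\ell$ be the factor on its frame, and let $z_{d+1}=w$.
Then
\begin{equation}
\label{eq:factors}
z_1=g_0w_ig_0',\qquad z_{\ell+1}=g_\ell\,\alpha_\ell z_\ell\beta_\ell\, g_\ell' \quad(\ell\in[d])
\end{equation}
for suitable words $g_\ell,g'_\ell$.
Let $y$ attain the maximum in \eqref{eq:value}, let $T\geq1$, and put $k_\ell=\lceil T^{y_\ell}\rceil$. Define
\[
\hat z_1=z_1,\qquad \hat z_{\ell+1}=g_\ell\,\alpha_\ell\,\hat z_\ell^{\,k_\ell}\beta_\ell\, g'_\ell,\qquad \hat w=\hat z_{d+1}.
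\]
The loop equations give $M_{\hat z_\ell}=M_{z_\ell}$ by induction on $\ell$.
Hence $\hat w$ is an observation. Its length is at most $|w|\prod_\ell k_\ell\leq 2^d|w|T$.

The copies of position $i$ in $\hat w$ are indexed by tuples $t\in[k_1]\times\dots\times[k_d]$, where $t_\ell$ selects a copy of $\hat z_\ell$ inside the selected copy of $\hat z_{\ell+1}$.
Fix an initial path $\hat\pi$ on $\hat w$.
Let $D_t$ be the set of $\ell$ for which $\phi_{\lambda_\ell}$ strictly increases along $\hat\pi$ between the two ends of the selected copy of $\hat z_\ell$.

We claim that $D_t\in\F$ whenever $\hat\pi$ denies the copy $t$.
The factor between the left ends of the selected copies of $\hat z_{\ell+1}$ and $\hat z_\ell$ is $g_\ell\alpha_\ell\hat z_\ell^{\,t_\ell-1}$, which has the same relation as $g_\ell\alpha_\ell$.
Likewise, the factor between their right ends has the same relation as $\beta_\ell g'_\ell$.
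So there is an initial path $\pi$ on $w$ that agrees with $\hat\pi$ on the selected copy of $z_1$ and at both ends of every selected copy.
This path denies $i$ and has $D(\pi)=D_t$, which proves the claim.

Now let the intruder choose $t$ uniformly.
By Observation~\ref{obs:potential}, the potential strictly increases across at most $2n$ of any consecutive copies of $\hat z_\ell$.
The event $\ell\in D_t$ depends only on $t_\ell,\dots,t_d$, and given $t_{\ell+1},\dots,t_d$ it has probability at most $2n/k_\ell$. Therefore
\[
\Pr[\hat\pi\text{ denies the copy }t]\leq\sum_{D\in\F}\prod_{\ell\in D}\frac{2n}{k_\ell}
\leq\sum_{D\in\F}(2n)^{|D|}T^{-v}\leq(2n+1)^dT^{-v}.
\]
For $K+1\geq2^d|w|$, take $T=(K+1)/(2^d|w|)$. Then all of $\hat w$ lies in the window, and the result follows.
\end{proof}

\subsection{Rank \& tracks}

For the matching bound, we must show that paths which do not climb can be combined with one another.

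\begin{definition}
A \emph{ladder} of length $r$ in a relation $M$ is a sequence of pairs $(p_1,q_1),\dots,(p_r,q_r)\in M$ such that $(p_j,q_{j'})\notin M$ whenever $j>j'$.
The \emph{rank} of a word $u$ is the largest length of a ladder in $M_u$.
\end{definition}

A ladder is a triangular submatrix with a full diagonal.
The states $p_j$ are distinct, so $\rank(u)\leq n$.
Given a longest ladder in $M_u$, fix for each $j$ a path $\tau_j$ on $u$ from $p_j$ to $q_j$. We call these paths the \emph{tracks} of $u$.
For all $s\leq t$, the pairs $(\tau_j(s),\tau_j(t))$ form a ladder in $M[s,t]$, because a connection from $\tau_j(s)$ to $\tau_{j'}(t)$ extends to one from $p_j$ to $q_{j'}$.
In particular, every factor of $u$ has rank at least $\rank(u)$.

\begin{proposition}
\label{prop:track}
Let $\lambda=(0,s',t',|u|)$ be a loop of $u$, and let $\pi$ be a path on $u$ that does not climb it.
There is a track $\tau_j$ such that
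\[
(\tau_j(s),\pi(t))\in M[s,t]\quad\text{and}\quad(\pi(s),\tau_j(t))\in M[s,t]
\]
for all $s'\leq s<t\leq t'$ with $\rank(u[s,t])=\rank(u)$.
\end{proposition}

\begin{proof}
Consider the sets
\[
P(s)=\{j\mid(p_j,\pi(s))\in M[0,s]\},\qquad F(s)=\{j\mid(\pi(s),q_j)\in M[s,|u|]\}.
\]
As $s$ increases, $P(s)$ grows and $F(s)$ shrinks.
Since $\pi$ does not climb $\lambda$, Observation~\ref{obs:potential} gives $P(s')=P(t')$ and $F(s')=F(t')$.
So these sets have constant values $P$ and $F$ on the body.
If $j\in P$ and $j'\in F$, then $(p_j,q_{j'})\in M_u$, and hence $j\leq j'$.
It follows that $|P\cap F|\leq1$.

Let $s,t$ be as in the statement, and put
\[
P'=\{j\mid(\tau_j(s),\pi(t))\in M[s,t]\}\subseteq P,\qquad
F'=\{j\mid(\pi(s),\tau_j(t))\in M[s,t]\}\subseteq F.
\]
Suppose that $P'\cap F'=\emptyset$. Then every element of $P'$ is smaller than every element of $F'$.
Insert the pair $(\pi(s),\pi(t))$ into the ladder $(\tau_j(s),\tau_j(t))_j$, after all indices in $P'$ and before all indices in $F'$.
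No later track connects to $\pi(t)$, and $\pi(s)$ connects to no earlier track.
We obtain a ladder of length $\rank(u)+1$ in $M[s,t]$, a contradiction.
So $P'\cap F'$ contains the unique element of $P\cap F$, which does not depend on $s$ and $t$.
\end{proof}

\subsection{Constructing a random alibi}

For a nonempty word $u$ with $M_u\neq\emptyset$, let $h(u)=0$ if $|u|=1$, and $h(u)=n+1-\rank(u)$ otherwise.
Thus $h(u)\leq n$.
Let $C=24n^24^{n^2}$.

\begin{proposition}
\label{prop:alibi}
Let $u$ be a nonempty word with $M_u\neq\emptyset$. There exist
\begin{itemize}
\item for each $(p,q)\in M_u$, a random path $\Pi^u_{pq}$ on $u$ from $p$ to $q$, and
\item for each position $i$, a nest at $i$ of some depth $d\leq h(u)$, with real weights $k_1,\dots,k_d\geq1$ whose product is at most $|u|$,
\end{itemize}
such that for all $p,q,i$ and every path $\pi$ on $u$ from $p$ to $q$ that denies $i$,
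\begin{equation}
\label{eq:alibi}
\Pr[\Pi^u_{pq}\text{ denies }i]\geq C^{-h(u)}\prod_{\ell\in D(\pi)}k_\ell^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $h(u)$.
If $|u|=1$, there is only one path from $p$ to $q$, and we take the empty nest.
So let $|u|\geq2$ and $r=\rank(u)$, and fix tracks $\tau_1,\dots,\tau_r$.

\emph{Blocks and pieces.}
Repeatedly remove the shortest nonempty prefix of rank $r$.
This factors $u$ into \emph{blocks} $b_1\cdots b_mb_{m+1}$, where $b_1,\dots,b_m$ have rank $r$, and $b_{m+1}$ is empty or has rank greater than $r$.
Split each of $b_1,\dots,b_m$ just before its last letter.
The nonempty parts, together with $b_{m+1}$ if it is nonempty, are the \emph{pieces}.
Each piece $v$ is a letter or has rank greater than $r$. Hence $h(v)\leq h(u)-1$, and the induction hypothesis applies to $v$.

For $0\leq t\leq m$, let $s_t=|b_1\cdots b_t|$, and give the index $t$ the color $(M[0,s_t],M[s_t,|u|])$.
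There are at most $4^{n^2}$ colors.
Call block $t$ \emph{inner} if there are indices $t^-\leq t-2$ and $t^+\geq t+1$ of the same color, and \emph{outer} otherwise.
For an inner block, fix such indices.
Then $\lambda^t=(0,s_{t^-},s_{t^+},|u|)$ is a loop whose body contains blocks $t-1$, $t$ and $t+1$, all of rank $r$.

Block $1$ is outer. If block $t\geq2$ is outer, then $t-2$ is one of the last three indices of its color.
So there are at most $3\cdot4^{n^2}+1$ outer blocks, and they contain at most $8\cdot4^{n^2}$ pieces.

\emph{The nests.}
Let position $i$ lie in the piece $v$ of block $t$.
Take the nest and weights given by induction for $v$.
If block $t$ is inner, append $\lambda^t$ as the outermost loop, with weight $|u|/|v|$.
In both cases the depth is at most $h(u)$, and the product of the weights is at most $|u|$.

\emph{The random path.}
Fix $(p,q)\in M_u$ and let $\mathcal P$ be the set of paths on $u$ from $p$ to $q$.
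For a piece $v$ and a nonempty set $\mathcal P'\subseteq\mathcal P$, to \emph{sample $\mathcal P'$ at $v$} means the following.
Choose uniformly one of the at most $n^2$ pairs $(x,x')$ of states that paths of $\mathcal P'$ occupy at the two ends of $v$.
Take any path of $\mathcal P'$ with these two states, and replace its part on $v$ by $\Pi^v_{xx'}$.

For an inner block $t$ and $j\in[r]$, let $\mathcal P_{t,j}$ be the set of $\pi\in\mathcal P$ such that
\begin{equation}
\label{eq:attached}
(\tau_j(s_{t-2}),\pi(s_{t-1}))\in M_{b_{t-1}}\quad\text{and}\quad(\pi(s_t),\tau_j(s_{t+1}))\in M_{b_{t+1}}.
\end{equation}
We generate $\Pi^u_{pq}$ by one of three procedures, each chosen with probability $1/3$.
\begin{enumerate}
\item Choose uniformly a piece $v$ of an outer block, and sample $\mathcal P$ at $v$.
\item Choose a piece $v$ with probability $|v|/|u|$, and sample $\mathcal P$ at $v$.
\item Choose $j\in[r]$ and $\rho\in\{0,1,2\}$ uniformly.
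For each inner block $t\equiv\rho\pmod 3$ with $\mathcal P_{t,j}\neq\emptyset$, choose one of its pieces uniformly and sample $\mathcal P_{t,j}$ there. Call the result $\pi_t$.
Output a path of $\mathcal P$ that agrees with each $\pi_t$ on block $t$.
\end{enumerate}
We check that the path required in the third procedure exists.
Sampling does not change the states at the ends of block $t$, so $\pi_t$ satisfies \eqref{eq:attached}.
If $t<t'$ are consecutive among the blocks used, then $t+1\leq t'-2$.
We can therefore leave $\pi_t$ at time $s_t$, reach $\tau_j$ at time $s_{t+1}$, follow it until time $s_{t'-2}$, and join $\pi_{t'}$ at time $s_{t'-1}$.
Begin with the first of the paths $\pi_t$ and end with the last.
If no block is used, any path of $\mathcal P$ will do.

\emph{The estimate.}
Let $\pi\in\mathcal P$ deny a position $i$ in the piece $v$ of block $t$, and let $x,x'$ be its states at the ends of $v$.
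Let $\kappa$ be the probability that the construction samples at $v$ and chooses the pair $(x,x')$.
Conditioned on this event, the part of $\Pi^u_{pq}$ on $v$ is distributed as $\Pi^v_{xx'}$. There are three cases.
\begin{itemize}
\item If block $t$ is outer, the first procedure gives $\kappa\geq 1/(3\cdot8\cdot4^{n^2}n^2)=1/C$.
\item If block $t$ is inner and $\pi$ climbs $\lambda^t$, the second gives $\kappa\geq|v|/(3n^2|u|)\geq|v|/(C|u|)$.
\item If block $t$ is inner and $\pi$ does not climb $\lambda^t$, apply Proposition~\ref{prop:track} to blocks $t-1$ and $t+1$.
It shows that $\pi\in\mathcal P_{t,j}$ for some $j$.
The third procedure gives $\kappa\geq1/(3\cdot3n\cdot2\cdot n^2)\geq1/C$.
\end{itemize}
In each case, multiplying $\kappa$ by the bound \eqref{eq:alibi} for $v$ and the restriction of $\pi$ to $v$ gives \eqref{eq:alibi} for $u$.
\end{proof}

\subsection{The power law}

\begin{theorem}
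\label{thm:law}
Let $\A$ be separately infinite step opaque.
Its exponent $\theta$ is a rational number in $\{0\}\cup[1/n,1]$, and there is a constant $C_{\A}$ such that for all $K\in\mathbb N$,
\[
n^{-2}C^{-n}(K+1)^{-\theta}\;\leq\;\eta_K\;\leq\; C_{\A}(K+1)^{-\theta}.
\]
Hence $c_K=\Theta(K^\theta)$. If $\theta=0$, then $c_\infty\leq n^4C^n=2^{O(n^3)}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:pump}.
For the lower bound, write an observation as $w=w'u$, where $u$ is the factor in the window.
Choose uniformly a pair $(p,q)\in M_u$ with $(\xin,p)\in M_{w'}$.
Follow any initial path on $w'$ to $p$, and continue with $\Pi^u_{pq}$.

Let $i$ be in the window.
The nest at $i$ from Proposition~\ref{prop:alibi} is a nest in $w$ of depth at most $n$, so its value is at most $\theta$.
Its weights have product at most $K+1$, so we can write $k_\ell=(K+1)^{y_\ell}$ with $y_\ell\geq0$ and $\sum_\ell y_\ell\leq1$.
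By \eqref{eq:value}, some initial path $\pi$ on $w$ denies $i$ and satisfies $\prod_{\ell\in D(\pi)}k_\ell\leq(K+1)^\theta$.
The states of $\pi$ at the ends of $u$ are chosen as $(p,q)$ with probability at least $n^{-2}$.
By \eqref{eq:alibi}, the random path denies $i$ with probability at least $n^{-2}C^{-n}(K+1)^{-\theta}$.
The claims about $c_K$ now follow from \eqref{eq:round}.
\end{proof}

\section{Examples}
\label{sec:examples}

We now show that Theorem~\ref{thm:law} describes the possible growth rates exactly, and that its gap $1/n$ has the right order.

\begin{theorem}
\label{thm:examples}
Every rational number in $[0,1]$ is the exponent of a separately infinite step opaque system.
The exponent $1/d$ is attained with $6d$ states.
\end{theorem}

\begin{proof}
A system without secret states has exponent $0$.
Let $1\leq m\leq d$, and use the events $a,b_1,\dots,b_d$.
We view a word as a tree.
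The whole word is the node of level $d$, and a node of level $\ell\geq1$ is split at the occurrences of $b_\ell$ into its children, which are possibly empty nodes of level $\ell-1$.

The system has one component for each $m$-element set $D\subseteq[d]$.
Its states are $\{0,1,2\}^D$, and those in $\{0,1\}^D$ are initial.
The event $a$ leaves the state unchanged, and is nonsecret exactly when all coordinates equal $1$.
The event $b_j$ is always nonsecret.
It resets each coordinate $\ell<j$ to $0$ or $1$ nondeterministically, and keeps each coordinate $\ell>j$.
If $j\in D$, coordinate $j$ goes from $0$ to $0$ or $1$, and from $1$ or $2$ to $2$.

Thus a run of this component selects at most one child of every node whose level $\ell$ is in $D$, namely the child on which coordinate $\ell$ equals $1$. Every such selection is possible.
An occurrence of $a$ is denied exactly when it lies in the selected child at every level in $D$.

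Given a word and its window, let the weight of a node be its number of occurrences of $a$ in the window.
Choose $D$ uniformly, and in nodes of positive weight select children independently with probabilities proportional to their weights.
For an occurrence of $a$ in the window, the $d$ ratios of child weight to parent weight along its branch have product at least $1/(K+1)$.
The $m$ largest of them have product at least $(K+1)^{-m/d}$.
Hence $\eta_K\geq\binom dm^{-1}(K+1)^{-m/d}$. In particular, the system is separately infinite step opaque.

Conversely, let $z_0=a$ and $z_\ell=(z_{\ell-1}b_\ell)^{k-1}z_{\ell-1}$.
The word $z_d$ has length $2k^d-1$, and each run denies at most $k^{d-m}$ of its $k^d$ occurrences of $a$.
So $\eta_{2k^d}\leq k^{-m}$ for all $k$, and $\theta=m/d$.
For $m=1$ there are $3d$ states, or $6d$ once secrecy is recorded in the states.
\end{proof}

\begin{remark}
A finite $c_\infty$ can be exponential in $n$.
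Let the event $j\in[k]$ stand for the increment of a $k$-bit counter that changes bit $j$ from $0$ to $1$ and all lower bits from $1$ to $0$.
Take the one-shot automaton over $[k]$, and add a component with only nonsecret transitions.
This component guesses one bit, follows its value starting from $0$, and enters an absorbing error state when an event is inconsistent with that value.
A final nonsecret event $\#$ leads to a deadlock and is enabled only in $f$, $g$ and the error state.
One alibi suffices unless the observation is $x\#$ for a legal sequence $x$ of increments. In that case exactly $\max(1,|x|)$ are needed.
So $c_\infty=2^k-1$ with $O(k)$ states. \done
\end{remark}

\section{Verification of the growth rate}
\label{sec:verify}

A nest may lie in a very long observation, but its value depends on only $O(n)$ relations.
Let $\mathcal M$ be the monoid of all relations $M_u$.

\begin{approach}[Computing the exponent]
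\label{app:exponent}
For each $d\leq n$, enumerate a letter $w_i$ and $4d+2$ elements of $\mathcal M$, to serve as the relations of the words $g_\ell,g'_\ell,\alpha_\ell,\beta_\ell$ in \eqref{eq:factors}.
Keep a choice if the loop equations hold and the resulting relation $M_w$ contains a pair starting in $\xin$.
Compute \eqref{eq:value} for each choice kept, and return the largest value. \done
\end{approach}

\begin{theorem}
\label{thm:pspace}
The exponent of a separately infinite step opaque system is computable in polynomial space.
Deciding whether a system satisfies $c_\infty<\infty$, or equivalently $\eta_\infty>0$, is PSPACE-complete.
It remains hard for systems in which either $c_K=1$ for all $K$ or $c_K=K+1$ for all $K$.
\end{theorem}

\begin{proof}
Every nest of depth at most $n$ in an observation gives a choice that is kept.
Every choice that is kept comes from such a nest, obtained by picking a word for each relation.
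Membership in $\mathcal M$ can be tested by guessing a word letter by letter, so it is in PSPACE by Savitch's theorem.
The chosen relations determine the potentials. We can then decide whether $D\in\F$ by trying all sequences of states at the ends of the $4d+3$ factors.

The value \eqref{eq:value} is the maximum of $v$ subject to $v\geq0$, $y\geq0$, $\sum_\ell y_\ell\leq1$, and $v\leq\sum_{\ell\in D}y_\ell$ for all $D\in\F$.
Each vertex of this polytope is determined by $d+1$ of the constraints. Their coefficients are $0$ or $\pm1$, so the vertex has polynomially many bits.
We enumerate these sets of constraints, solve them, and test feasibility one constraint at a time.
So Approach~\ref{app:exponent} runs in polynomial space.

Separate infinite step opacity fails exactly when there are $A,B\in\mathcal M$ and a letter $a$ such that $AM_aB$ contains a pair starting in $\xin$ and $AN_aB$ does not.
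This can be tested in polynomial space, and in this case $c_\infty=\infty$.
Otherwise $c_\infty<\infty$ if and only if $\theta=0$.

For hardness, we reduce from universality of a nondeterministic automaton $\mathcal B$ over an alphabet $\Lambda$, which is PSPACE-complete \cite{MS}.
Use two new events $\#$ and $a$.
From each accepting state of $\mathcal B$, let $\#$ lead to a new state with a self-loop on $a$.
Add a further initial state with self-loops on $\Lambda$, from which $\#$ leads to the state $f$ of a copy of the one-shot automaton over $\{a\}$. Here $f$ is not initial.
Only the self-loops at $f$ and $g$ are secret.
The observations are $\Lambda^*\cup\Lambda^*\#a^*$, and the system is separately infinite step opaque.
If $\mathcal B$ is universal, then $c_\infty=1$.
If $\mathcal B$ rejects $x$, then $c_K(x\#a^{K+1})=K+1$ for all $K$.
\end{proof}

\section{Complexity of exact thresholds}
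\label{sec:thresholds}

Finally, we compare $c_\infty$ and $\eta_\infty$ with given numbers.
When no alibi can be spared, the alibis can be made to act as the registers of a machine.
We describe this construction and then use it for two lower bounds.
Table~\ref{tab:summary} collects the complexity results.

\subsection{Alibis as registers}

\begin{definition}
A \emph{program} has $m$ \emph{registers}, which are disjoint finite sets $V_1,\dots,V_m$ of values, each with a nonempty subset of initial values.
It also has a finite directed \emph{control graph} with a start vertex. Each edge carries one of two kinds of instruction:
\begin{itemize}
\item a \emph{move}, which is a relation $R\subseteq\bigcup_j V_j\times V_j$ in which every value has a successor;
\item a \emph{test}, which is a set $U\subseteq\bigcup_jV_j$.
\end{itemize}
The graph begins with an unbranched chain of \emph{opening tests} $V_1,\dots,V_m$.

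The associated system has pairs (vertex, value) as states, and starts at the start vertex with any initial value.
Each edge is a distinct observable event.
A move changes the value according to $R$ and is nonsecret.
A test keeps the value, and is nonsecret exactly when the value is in $U$.
\end{definition}

The observations are the walks from the start vertex, and each run stays in one register.
To \emph{free} some registers is to make the move that allows any change in them and no change in the others.

\begin{observation}
\label{obs:program}
Let $w$ be a walk that includes the opening tests.
These tests force a set of at most $m$ alibis to have exactly one run in each register.
They also force a distribution witnessing $\eta_\infty(w)\geq1/m$ to give each register probability exactly $1/m$. Hence:
\begin{enumerate}
\item $c_\infty(w)\leq m$ if and only if one can choose a run in each register so that, at every test $U$, one of the $m$ values is in $U$;
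\item $\eta_\infty(w)\geq1/m$ if and only if one can choose a random run in each register so that, at every test $U$, the $m$ probabilities of being in $U$ sum to at least $1$.
\end{enumerate}
Both bounds pass from $w$ to its prefixes, by truncating runs. \done
\end{observation}

In both reductions, the control graph consists of a chain leading to a vertex called the \emph{hub}, some cycles through the hub, and an \emph{exit} chain from the hub to a dead end.
Every walk is a prefix of one that completes the exit, so it suffices to consider those walks.

\subsection{The number of alibis}

\begin{theorem}
\label{thm:expspace}
Given a system and an integer $m$, deciding whether $c_\infty\leq m$ is EXPSPACE-complete, for $m$ in unary or in binary.
It remains hard for systems with $c_\infty\leq2m$.
\end{theorem}

\begin{proof}
For membership, construct a nondeterministic automaton whose states are the multisets of $m$ elements of $Q$.
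There are at most $(m+1)^n$ of them. All are accepting, and the initial one consists of $m$ copies of $\xin$.
On the letter $a$, the automaton moves all $m$ elements along pairs of $M_a$, at least one of them along a pair of $N_a$.
Then $c_\infty\leq m$ if and only if this automaton accepts every observation.
This inclusion can be decided in space polynomial in $(m+1)^n$ and the size of $\A$.

For hardness, we use the EXPSPACE-complete corridor tiling problem \cite{vEB}.
Its input consists of a finite set of tiles, horizontal and vertical compatibility relations, a first and a last tile, and a number $k$ in unary.
It asks for a correctly tiled rectangle of width $2^k$ and any positive height with the given first and last tile.
Write rectangles row by row as words.
A nondeterministic automaton $\mathcal B$ accepts the words that are not solutions by guessing a violated condition. For this it stores a constant number of tiles and of counters with $k+1$ bits.
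Its states are therefore bit vectors $x$ of polynomial length, and its initial states, transitions and accepting states are recognized by circuits constructible in polynomial time.
With variables $z$ for the gates, these conditions take the form
\[
\exists z\,\varphi_{\mathit{init}}(x,z),\qquad \exists z\,\varphi_t(x,x',z)\ \text{ for each tile }t,\qquad \exists z\,\varphi_{\mathit{acc}}(x,z),
\]
where each formula is a conjunction of polynomially many nonempty clauses.

Take one register for each of the $m$ variables in $x,x',z$. Its values are the two literals of that variable, and both are initial.
A clause is then a test, and to \emph{check} a formula is to test its clauses in turn.
After the opening tests, the program checks $\varphi_{\mathit{init}}$ and arrives at the hub.
The cycle for the tile $t$ frees $x'$ and $z$, checks $\varphi_t$, frees $x$, and checks the clauses expressing $x=x'$.
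The exit frees $z$ and checks $\varphi_{\mathit{acc}}$.

By Observation~\ref{obs:program}, the walk $w$ that takes the cycles $t_1,\dots,t_L$ and then exits has $c_\infty(w)\leq m$ if and only if $\mathcal B$ accepts $t_1\cdots t_L$.
So $c_\infty\leq m$ if and only if the tiling problem has no solution. This proves hardness, as EXPSPACE is closed under complement.
Finally, the $2m$ runs that never change their value together deny every epoch, so $c_\infty\leq2m$.
\end{proof}

\subsection{The error of the intruder}

It is undecidable whether a probabilistic automaton with rational transition probabilities accepts some word with probability greater than $1/2$ \cite{Paz,GO}.
Undecidability for probabilistic automata was applied to the opacity of stochastic systems in \cite{SH14}.
Our systems contain no probabilities, so the tests have to enforce them.

\begin{theorem}
\label{thm:undecidable}
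It is undecidable whether a given system satisfies $\eta_\infty\geq1/2$, even for systems with $c_\infty\leq3$.
For every system, $\eta_\infty$ can be computed to any given positive additive precision.
\end{theorem}

\begin{proof}
Consider a probabilistic automaton with states $S$, initial state $s_0$ and accepting states $S_f$.
Let $J$ be a common denominator of its transition probabilities.
For each letter $a$, choose $f_a:S\times[J]\to S$ so that, for uniform $b\in[J]$, the state $f_a(s,b)$ is distributed as the successor of $s$ under $a$.

We use two registers.
The first is $V_1=S\times[J]$, with initial values $\{s_0\}\times[J]$.
The second is $V_2=\{0,1\}$, with both values initial.
For $U,U'\subseteq V_1$, the routine $\mathrm{Compare}(U,U')$ frees $V_2$, tests $U\cup\{0\}$, and then tests $(V_1\setminus U')\cup\{1\}$.
Let $\mu$ be the current distribution of the first register, and let $y$ be the probability that the second register holds $1$ after being freed.
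In the sense of Observation~\ref{obs:program}, the two tests require
\[
\mu(U)+(1-y)\geq1\quad\text{and}\quad(1-\mu(U'))+y\geq1 .
\]
Since $y$ can be chosen freely, the routine can be passed if and only if $\mu(U')\leq\mu(U)$. It does not change the first register.

The opening tests lead to the hub.
The cycle for the letter $a$ runs $\mathrm{Compare}(\{(s,b)\},\{(s,b')\})$ for all $s,b,b'$.
It then makes the move that takes $(s,b)$ to $(f_a(s,b),b')$ for any $b'$, and leaves $V_2$ unchanged.
The exit runs $\mathrm{Compare}((S\setminus S_f)\times[J],\,S_f\times[J])$.

The comparisons in a cycle can be passed exactly when $b$ is uniform given $s$. This can always be arranged by choosing each new $b$ uniformly.
By induction, any random runs that pass the cycles $a_1,\dots,a_L$ leave $s$ distributed as the state of the probabilistic automaton after $a_1\cdots a_L$.
The exit can then be passed if and only if this word is accepted with probability at most $1/2$.
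So $\eta_\infty\geq1/2$ if and only if no word is accepted with probability greater than $1/2$.
Every test other than the opening test $V_1$ contains $0$ or $1$. Hence one run in $V_1$ and the two constant runs in $V_2$ show that $c_\infty\leq3$.

For the second claim, let $j_m$ be the largest $j$ such that every observation has a list of $m$ initial paths that denies each position at least $j$ times.
We can compute $j_m$ with the multiset automaton from the proof of Theorem~\ref{thm:expspace}, now requiring $j$ elements to move along $N_a$.
The uniform distribution on such a list and Proposition~\ref{prop:round} give
$j_m/m\leq\eta_\infty\leq(j_m+n^2)/m$.
It suffices to take $m$ large.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Problem & Complexity & Result\\ \hline
Compute $\theta$, given separate infinite step opacity & Polynomial space & Theorem~\ref{thm:pspace}\\ \hline
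Is $c_\infty<\infty$ (equivalently, $\eta_\infty>0$)? & PSPACE-complete & Theorem~\ref{thm:pspace}\\ \hline
Is $c_\infty\leq m$, for $m$ in the input? & EXPSPACE-complete & Theorem~\ref{thm:expspace}\\ \hline
Is $\eta_\infty\geq1/2$? & Undecidable & Theorem~\ref{thm:undecidable}\\ \hline
\end{tabular}
\caption{Complexity for nondeterministic finite automata with type 1 or type 2 secrets. The event set is part of the input.}
\label{tab:summary}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We have placed joint and separate opacity at the two ends of a scale that counts the alibis a system needs.
The same scale measures how reliably a randomized intruder can say when a secret occurred.
For finite automata that are separately infinite step opaque, both quantities follow a power law whose exponent can be any rational number in $[0,1]$ and is computable in polynomial space.
The time of a secret remains hidden with a uniformly positive error exactly when this exponent is zero.

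Some questions remain open.
We have shown only that the largest finite alibi number of a system with $n$ states lies between $2^{\Omega(n)}$ and $2^{O(n^3)}$.
We have also considered only verification, and it is natural to ask whether a supervisor that minimizes the exponent can be synthesized.

\end{document}
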